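\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\thi}{\overline{\theta}}
\newcommand{\ah}{\hat{\alpha}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A Reputation for Privacy Can Be Manipulated When Evasion Costs Differ:\\ Tight Bounds for Audits with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

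\begin{abstract}
Ananthakrishnan et al.\ (2024) showed that a reputation for not price discriminating can stand in for a commitment to privacy. When all buyers have the same cost of evading tracking, the seller can approach the commitment utility and cannot exceed it. We determine how far this ceiling extends when evasion costs differ. We work in the regime where the best uniform price is the low one, with an auditor who observes each round and publishes a score. In units of the valuation gap, buyers' costs have density at most one apart from an atom at zero, and the seller's costs are at most one. Consistency of the score no longer enforces the ceiling. If the auditor keeps $N$ rounds of data and publishes an average with nonnegative weights, the smallest achievable worst-case gain over commitment is $(\frac1{16}+o(1))\frac{\ln N}{N}$. A nonlinear score that uses a clock has gain and bias $O(1/N)$, and no score with this memory makes both $o(1/N)$. Finally, weights obtained by stretching a fixed density have vanishing gain exactly when that density is geometrically infinitely divisible. This excludes every density of bounded support.
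\end{abstract}

\section{Introduction}

Promises about the use of personal data are hard to enforce, and public auditing is a natural substitute. An auditor records how a firm has behaved and condenses the record into a score. Customers read the score and decide how much effort to spend on hiding. For this to work, the firm should be unable to profit from the way the score is computed.

\citet{source} give a model in which auditing has this property. A seller may use a signal to charge high-valuation buyers more, and buyers may disguise the signal at a cost. A seller who can commit to a probability of discrimination picks the largest one that buyers tolerate. Without commitment, buyers estimate this probability from history. Propositions 4 and 5 of that paper state that, if the estimate is consistent, the seller can approach the commitment utility and can do no better. The authors point out that consistency asks less of beliefs than earlier work does.

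Their buyers share one evasion cost, so they all react at the same value of the score. We let the cost vary across buyers. Trust is then lost gradually, and the seller can profit from the delay between its conduct and its score. The design of the score now matters. We prove tight limits on that design, in particular for an auditor who must delete data after $N$ rounds.

\subparagraph{Motivating example.}
Suppose that the costs of a retailer's high-valuation customers are uniform between zero and the markup, and that evasion costs the retailer only the lost markup. The best commitment is to discriminate half of the time. Half of these customers then hide, and the retailer collects $1/4$ of the markup on average. Now let a watchdog report the frequency of discrimination over the past year. A retailer who alternates eight months of discrimination with eight months of restraint still discriminates half of the time, but collects about $7/24$ (Section~\ref{sec:examples}). A longer window does not help, since the retailer lengthens the cycle.

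\subsection{Preview of contributions}

The \emph{gain} of a score is the largest long-run excess over the commitment utility that it permits. The worst case is over seller strategies and \emph{regular} populations, which have bounded cost density and bounded seller costs (Definition~\ref{def:regular}). Throughout, the best uniform price is the low valuation and the auditor sees whether the seller discriminated in each round. We prove the following.

\begin{enumerate}
\item Every consistent score lets the seller earn $1/e$ along a sequence of horizons, in a market where commitment earns $1/4$ (Proposition~\ref{prop:consistent}).
\item Every average of the last $N$ rounds with nonnegative weights has gain at least $(\frac1{16}-o(1))\frac{\ln N}{N}$, even if the weights change over time. Explicit fixed weights attain this bound, including the constant (Theorem~\ref{thm:linear}).
\item Over all scores with $N$ rounds of memory and access to the round number, the least sum of gain and bias is $\Theta(1/N)$ (Theorem~\ref{thm:general}). Averaging therefore loses a factor of order $\ln N$.
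\item Stretching a fixed weight density drives the gain to zero if and only if the density is geometrically infinitely divisible (Theorem~\ref{thm:shape}).
\end{enumerate}

\subsection{Related work}

The closest work is \citet{source}, from which we take the game and the commitment benchmark. Our results concern heterogeneous costs and do not contradict its statements about a common cost.

\emph{Calibration} is the known sufficient condition for a commitment ceiling \citep{haghtalab}. \citet{mannor} show that forecasts which track recent outcomes are weakly calibrated on binary sequences. We use the telescoping argument familiar from that setting. \citet{fosterhart} obtain smoothly calibrated forecasts with finite recall by discounting and truncating. In our model these ideas give gain $O(\ln N/N)$ through a truncated exponential average. To our knowledge, the matching lower bound, its constant, and the removal of the logarithm are new. For external regret with bounded recall, \citet{schneider} prove the rate $\Theta(N^{-1/2})$ and show that windowed mean-based learners fail.

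\emph{Reputation with limited records} is studied in equilibrium by \citet{liu}, who find cycles of building and exploiting a reputation, and by \citet{pei}. \citet{aperjis} and \citet{horner} choose rating weights to induce honesty or effort in a specified market. We ask for one score that enforces the ceiling across all regular populations.

Work on \emph{exploiting learning agents} shows that a principal can beat its static optimum against agents who follow historical averages \citep{braverman}. Proposition~\ref{prop:consistent} adapts the idea of building up an average and then spending it, which appears in \citet{guruganesh} and \citet{agrawal}.

The analytic core of Theorem~\ref{thm:shape} has classical relatives. These are the \emph{multipliers for monotone nonlinearities} of \citet{zames} and \citet{willems}, and the completely positive kernels of \citet{clement}. Geometric infinite divisibility is due to \citet{klebanov}. Our contribution in that theorem is the equivalence with the commitment ceiling.

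\section{A Price-Discrimination Game with Heterogeneous Costs}\label{sec:game}

A buyer has valuation $\thi$ with probability $\mu$ and valuation $\tl<\thi$ otherwise. We choose units so that $\thi-\tl=1$. We assume $\tl\ge\mu\thi$, which is one of the two regimes in \citet{source}.

\begin{definition}[Stage game]
A \emph{population} is a distribution of pairs $(c_B,c_S)$ of nonnegative costs. Given a population and a public score $a\in[0,1]$, play proceeds as follows.
\begin{enumerate}
\item \textbf{Pricing.} The seller privately chooses $x\in\{0,1\}$. If $x=0$, everyone is charged $\tl$. If $x=1$, the high signal is charged $\thi$ and the low signal is charged $\tl$.
\item \textbf{Signaling.} Low-valuation buyers send the low signal. Each high-valuation buyer draws $(c_B,c_S)$ from the population. She may \emph{evade} by sending the low signal, which costs her $c_B$ and costs the seller $c_S$. She treats $a$ as the probability that $x=1$, so she evades if $c_B<a$ or $c_B=0$. Otherwise she sends the high signal.
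\item \textbf{Utilities.} All buyers purchase. Let $G(a)$ be the probability that a high-valuation buyer is truthful, and let $H(a)=\E[c_S\mathbf 1\{\text{she evades}\}]$. The seller's expected utility per buyer is $\tl+\mu U(x,a)$, where
\[
U(x,a)=xG(a)-H(a).
\]
\end{enumerate}
\end{definition}

We call $U$ the seller's utility. The function $G$ is nonincreasing and $H$ is nondecreasing.

\begin{remark}[Two price lists suffice]
As in \citet{source}, reputation will depend only on whether the two prices differ. The best uniform price is $\tl$. It is also the best price for the low signal, because $\mu(1-G)\thi\le(1-\mu G)\tl$. So every other price list is dominated by one of the two above.
\end{remark}

\begin{definition}[Regular population]\label{def:regular}
A population is \emph{regular} if $c_S\le1$ and the law of $c_B$ has density at most $1$ on $(0,\infty)$. An atom at $c_B=0$ is allowed.
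\end{definition}

For a regular population, $G$ and $H$ are $1$-Lipschitz on $[0,1]$.

\subsection{The commitment benchmark}

A seller who commits to discriminating with probability $a$ earns $U(a,a)=aG(a)-H(a)$. The \emph{commitment utility} is
\[
V^*=\sup_{a\in[0,1]}U(a,a).
\]
For a common cost $c_B\in(0,1)$ we have $V^*=c_B$, the benchmark of \citet{source}. The \emph{uniform population} has $c_B$ uniform on $[0,1]$ and $c_S=0$. For it, $U(x,a)=x(1-a)$ and $V^*=1/4$.

Our upper bounds rest on the next lemma, which is proved in Appendix~\ref{app:game}.

\begin{lemma}\label{lem:basic}
Fix a regular population and let $\Gamma(a)=\int_0^aG$. For all $x,a,b\in[0,1]$:
\begin{enumerate}[(a)]
\item $U(x,a)-V^*\le(x-a)G(a)$.
\item $\frac12(G(a)-G(b))^2\le G(a)(b-a)-\Gamma(b)+\Gamma(a)\le\frac12(b-a)^2$.
\item Part (a) also holds with $G$ replaced by a nonincreasing $1$-Lipschitz function $F:[0,1]\to[0,1]$ for which $aF(a)$ is nondecreasing.
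\end{enumerate}
\end{lemma}

\section{Repeated Interactions}\label{sec:repeated}

\subsection{Setup}

In round $t=1,2,\dots$, the auditor publishes a score $\ah_t\in[0,1]$ based on earlier rounds. The seller chooses $X_t\in\{0,1\}$ and plays the stage game with fresh buyers. The auditor then learns $X_t$, for instance by requesting a quote under each signal. We set $X_t=0$ for $t\le0$. The seller knows the scoring rule and the population, and may randomize. The scoring rule does not depend on the population.

\begin{definition}[Gain]
The \emph{gain} of a score is
\[
\Gain=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(\E\,U(X_t,\ah_t)-V^*\big),
\]
where the supremum is over regular populations and seller strategies.
\end{definition}

The population with $c_B=c_S=0$ shows that $\Gain\ge0$. The constant score $1$ has gain zero but tells buyers nothing. We therefore also ask that a committed seller be described accurately. Write $\E_\alpha$ for expectation when the $X_t$ are independent with mean $\alpha$.

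\begin{definition}[Memory and bias]
A score has \emph{memory $N$} if $\ah_t=f_t(X_{t-N},\dots,X_{t-1})$ for some functions $f_t$. Its \emph{bias} is
\[
\Bias=\sup_{\alpha\in[0,1],\ t>N}|\E_\alpha\ah_t-\alpha|.
\]
It is a \emph{weighted average} if $\ah_t=\sum_{j=1}^Nw_{t,j}X_{t-j}$ for deterministic weights $w_{t,j}\ge0$ with $\sum_jw_{t,j}=1$.
\end{definition}

Weighted averages have bias zero.

\subsection{Consistent scores}

\citet{source} call a score \emph{consistent} if $|\E\ah_T-\bar\alpha_T|\to0$, where $\bar\alpha_T$ is the seller's average probability of discrimination in the first $T$ rounds. With heterogeneous costs, this property is incompatible with the ceiling.

\begin{proposition}[Every consistent score can be manipulated]\label{prop:consistent}
Suppose a score is consistent against every deterministic seller. For the uniform population, where $V^*=1/4$, some seller has $\limsup_T\frac1T\sum_{t\le T}\E\,U(X_t,\ah_t)\ge1/e$.
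\end{proposition}

\begin{proof}
Let $T_k=k!$. Discriminate exactly in the rounds $t\in(T_k/e,T_k]$ for $k\ge3$. Uniformly over these rounds, $\bar\alpha_t=1-T_k/(et)+o(1)$ as $k\to\infty$. By consistency, the expected utility in such a round is $T_k/(et)+o(1)$. These terms sum to $T_k/e+o(T_k)$, and earlier rounds have nonnegative utility.
\end{proof}

A score that enforces the ceiling must therefore favor recent conduct. We next ask how well it can do if old conduct is erased.

\subsection{Weighted averages with finite memory}

\begin{theorem}[The best weighted average]\label{thm:linear}
As $N\to\infty$:
\begin{enumerate}[(a)]
\item Every weighted average with memory $N$ has
\[
\Gain\ge\Big(\frac1{16}-o(1)\Big)\frac{\ln N}{N}.
\]
The $o(1)$ term does not depend on the weights, and populations with $c_S=0$ suffice.
\item Some weighted average with memory $N$ and time-independent weights has
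\[
\Gain\le\Big(\frac1{16}+o(1)\Big)\frac{\ln N}{N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Part (a) combines two attacks. In the first, the seller randomizes with slight negative correlation, so that it tends to discriminate when the score is low. Keeping this gain below $\varepsilon$ forces the score to respond slowly, at rate at most about $8\varepsilon$ per round. In the second, the seller abstains until its record is erased and then raises its probability of discrimination geometrically. A slow score lags behind throughout. For a suitable population, in which most high-valuation buyers evade for free, this gains roughly $e^{-16\varepsilon N}$. Hence $\varepsilon\gtrsim e^{-16\varepsilon N}$.

For (b), truncating an exponential average of rate $p$ causes an error of order $e^{-pN}$. We add a weak pull toward the score's own recent values, which makes fluctuations costly for the seller. The gain from truncation is then of the order of the \emph{square} of the error, up to logarithms. This allows $p\sim\ln N/(2N)$, and the remaining gain is about $p/8$. Full proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.
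\end{proof}

\subsection{General scores with finite memory}

The second attack exploits the score's lag when discrimination is rare. The following score cancels that lag by extrapolation. It also charges a small premium for fluctuations, and withdraws trust after abrupt changes. We have not optimized its constants.

\begin{definition}[Block score]\label{def:block}
For $N\ge4$, put
\[
M=\lfloor N/4\rfloor,\qquad s=M^{-1/2},\qquad c=1/540,\qquad \sigma(a)=(a+s)(1-a).
\]
Split time into blocks $k=1,2,\dots$ of $M$ rounds. Let $D_k$ be the mean of $X_t$ in block $k$, and let $\delta_k=D_k-D_{k-1}$. An index $k$ is \emph{calm} if $k\ge2$ and $|\delta_k|\le c\sigma(D_k)$. Block $k$ is \emph{trusted} if $k-1$ and $k-2$ are calm.
\begin{enumerate}
\item In an untrusted block, the score is $1$.
\item In a trusted block, the score starts at $y_k=\max\{0,\ell_k+\pi_k\}$, where
\[
\ell_k=D_{k-1}+\delta_{k-1}-\frac{D_{k-1}^2-D_{k-2}^2}{2},\qquad
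\pi_k=\frac{540\,\delta_{k-1}^2}{D_{k-1}+s}.
\]
Once the sum of $X_t-y_k$ over the completed rounds of the block exceeds $Mh_k$, where $h_k=c\sigma(D_{k-1})$, the score becomes $1$ for the rest of the block.
\end{enumerate}
\end{definition}

\begin{theorem}[The best score]\label{thm:general}
Let $N\ge4$.
\begin{enumerate}[(a)]
\item Every score with memory $N$ has $\Gain+\Bias\ge1/(96N)$.
\item The block score has memory $N$, $\Gain\le2/\lfloor N/4\rfloor$ and $\Bias=O(1/N)$. Moreover, $\E_\alpha(\ah_t-\alpha)^2=O(1/N)$ uniformly over $\alpha\in[0,1]$ and $t>N$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (a), a nearly unbiased score has variance $\Omega(1/N)$, and there is a population for which the seller profits from this variance. For (b), the seller's excess telescopes over each run of trusted blocks, with the premium $\pi_k$ absorbing the second-order errors. The two untrusted blocks before the run pay for the boundary terms. See Appendix~\ref{app:general} for the full proof.
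\end{proof}

\begin{remark}
The function $U(x,\cdot)$ is $2$-Lipschitz. Shifting a weighted average by $O(1/N)$ therefore changes its gain by $O(1/N)$, so the block score's bias does not explain the gap between the two theorems. The same Lipschitz bound shows that a seller who follows the optimal commitment earns at least $V^*-O(N^{-1/2})$ under the block score.
\end{remark}

\subsection{Weighted averages of fixed shape}

An auditor might instead fix a shape for the weights and lengthen its time scale. For a probability density $K$ on $(0,\infty)$ and $n\ge1$, let $\Gain(K,n)$ be the gain of the score
\[
\ah_t=\sum_{j\ge1}w_jX_{t-j},\qquad w_j=\int_{(j-1)/n}^{j/n}K.
\]
Here memory may be unbounded.

\begin{definition}
The density $K$ is \emph{geometrically infinitely divisible} if, for every $p\in(0,1]$, some probability density $R$ on $(0,\infty)$ satisfies
\begin{equation}\label{eq:gid}
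K=pR+(1-p)\,R*K.
\end{equation}
Equivalently, $K=\sum_{k\ge1}p(1-p)^{k-1}R^{*k}$.
\end{definition}

\begin{theorem}[Shapes that enforce the ceiling]\label{thm:shape}
If $K$ is geometrically infinitely divisible, then $\Gain(K,n)\to0$ as $n\to\infty$. Otherwise $\liminf_n\Gain(K,n)>0$, and a single regular population witnesses this.
\end{theorem}

\begin{proof}[Proof sketch]
In continuous time, \eqref{eq:gid} says that the score is an average of its own past values, each moved a fraction $p$ toward the seller's action. Jensen's inequality then bounds the gain by $p/2$. If $K$ is not geometrically infinitely divisible, then for some $p$ the solution $R$ of \eqref{eq:gid} takes negative values. Their location yields a profitable periodic strategy, for a population in which $c_S$ varies with $c_B$. Appendix~\ref{app:shape} has the full proof.
\end{proof}

\section{Examples}\label{sec:examples}

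\subparagraph{A common cost.}
Suppose all buyers have the same $c_B\in(0,1)$, and the weights $w_1\ge w_2\ge\cdots$ are fixed. Let $Y_t=X_t\mathbf 1\{\ah_t\le c_B\}$ and $v_t=\sum_jw_jY_{t-j}$. Then $v_t\le\ah_t$ and $v_{t+1}\le v_t+w_1Y_t$, so $v_t\le c_B+w_1$ by induction. The sequences $Y$ and $v$ have the same upper long-run average, and $U(X_t,\ah_t)\le Y_t$. The seller thus earns at most $V^*+w_1$. In particular, the sliding window $w_j=1/N$ is nearly safe in the original model.

\subparagraph{The sliding window.}
Take the same window and the uniform population. The seller alternates $2N/3$ rounds of discrimination with $2N/3$ rounds of restraint. At time $\tau N$ into a discriminating phase other than the first, the score is $\max\{1/3,\tau\}+O(1/N)$. As $N\to\infty$, the average utility tends to
\[
\frac34\int_0^{2/3}\big(1-\max\{1/3,\tau\}\big)\,d\tau=\frac7{24}>\frac14 .
\]

\subparagraph{Other shapes.}
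The density $e^{-\tau}$ satisfies \eqref{eq:gid} with $R(\tau)=p^{-1}e^{-\tau/p}$. More generally, every completely monotone density is geometrically infinitely divisible \citep{pillai}. This covers the power laws $\nu(1+\tau)^{-\nu-1}$ with $\nu>0$. On the other hand, the series $\sum_kp(1-p)^{k-1}R^{*k}$ has unbounded support when $p<1$. So no fixed shape of bounded support has vanishing gain, however gently it tapers.

\section{Conclusion}

When evasion costs differ, consistent beliefs do not hold the seller to its commitment utility. For regular populations in the low-uniform-price regime, $N$ rounds of memory restore the ceiling up to gain and bias of order $1/N$. Weighted averages can reach only $(\frac1{16}+o(1))\frac{\ln N}{N}$. We have not treated the regime with a high uniform price, or audits that miss rounds. We also leave open whether a score without a clock can attain order $1/N$.

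\appendix

\section{Proofs from Section~\ref{sec:game}}\label{app:game}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Part (a) follows from $V^*\ge U(a,a)$.

In (b), the middle expression is the integral of $|G(a)-G(z)|$ over $z$ between $a$ and $b$. The integrand is at most $|z-a|$ and at least $(|G(a)-G(b)|-|z-b|)^+$. Integrate both bounds, using $|G(a)-G(b)|\le|a-b|$.

For (c), let $F(a)=\max_{0\le\lambda\le1}\lambda G(\lambda a)$. This is a maximum of nonincreasing $1$-Lipschitz functions, and $G\le F\le1$. Also $aF(a)=\max_{b\le a}bG(b)$, which is nondecreasing. For a maximizing $b\le a$,
\[
V^*\ge bG(b)-H(b)\ge aF(a)-H(a).
\]
Hence $U(x,a)-V^*\le xG(a)-aF(a)\le(x-a)F(a)$.
\end{proof}

\section{Proofs from Section~\ref{sec:repeated}}

Auxiliary notation is local to each subsection.

\subsection{Proof of Theorem~\ref{thm:linear}(a)}\label{app:lower}

Let $\varepsilon$ be the gain over regular populations with $c_S=0$. We may assume $\varepsilon\le\ln N/N$. Choose a sequence of horizons $T$ along which $\frac1T\sum_{t\le T}w_{t,j}$ converges to a limit $w_j$ for every $j\le N$. All time averages below are taken along this sequence, and the first $N$ rounds can be ignored. Put
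\[
W_t(\rho)=\sum_jw_{t,j}\rho^j,\qquad W(\rho)=\sum_jw_j\rho^j .
\]

\emph{Step 1: a small gain forces a slow score.} We claim that $\varepsilon>0$ and
\begin{equation}\label{eq:slow}
W(\rho)\le\frac{8\varepsilon}{1-\rho}\qquad(0<\rho<1).
\end{equation}
Take the uniform population and an even $M\ge2$. The seller splits time into blocks of length $M$, with a uniformly random offset. Independently in each block, it discriminates in a uniformly random half of the rounds. Two distinct rounds in one block have covariance $-1/(4(M-1))$. Rounds at distance $j$ share a block with probability $(M-j)^+/M$. Therefore
\[
\E[X_t(1-\ah_t)]=\frac14+\sum_jw_{t,j}\frac{(M-j)^+}{4M(M-1)} .
\]
With $S(M)=\sum_jw_j(M-j)^+$, averaging over $t$ gives $S(M)\le4\varepsilon M(M-1)$. Taking $M>N$ shows that $\varepsilon>0$.

The function $S$ is convex and $S(1)=0$. For odd $M\ge3$, averaging the bounds at $M\pm1$ gives $S(M)\le4\varepsilon(M^2-M+1)$. So $S(M)\le4\varepsilon M^2$ for all $M\ge1$, and
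\[
\frac{\rho\,W(\rho)}{(1-\rho)^2}=\sum_{M\ge1}S(M)\rho^M\le4\varepsilon\,\frac{\rho(1+\rho)}{(1-\rho)^3}.
\]
This proves \eqref{eq:slow}.

\emph{Step 2: a slow score can be outrun.} Fix $\eta\in(0,1)$ and define
\[
q=\frac{\eta}{(1+\eta)^3},\qquad \rho=1-\frac{8\varepsilon}{q},\qquad L=\lceil\eta N\rceil,\qquad b=\eta q\rho^L .
\]
For large $N$ we have $\rho\in(0,1)$, and \eqref{eq:slow} gives $W(\rho)\le q$. Take $c_S=0$ and $G(a)=b^2/\max\{a,b\}$. The law of $c_B$ has an atom $1-b$ at zero and density $b^2/a^2\le1$ on $(b,\infty)$. This population is regular and has $V^*=b^2$.

The seller repeats a cycle of length $N+L$, with a uniformly random offset. It abstains for $N$ rounds. In the $i$th of the next $L$ rounds, it discriminates independently with probability $\alpha_i=\rho^{L-i}$.

Condition on $t$ being the $i$th such round. Earlier cycles have been forgotten, so $\E\ah_t\le\alpha_iW_t(\rho)$. Moreover, $X_t$ is independent of $\ah_t$, and $G(a)\ge b^2/(a+b)$. Jensen's inequality and $b\le\eta q\alpha_i$ give
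\[
\E[X_tG(\ah_t)]\ge\frac{\alpha_ib^2}{\alpha_iW_t(\rho)+b}\ge\frac{b^2}{W_t(\rho)+\eta q}.
\]
Round $t$ is one of these $L$ rounds with probability $L/(N+L)\ge\eta/(1+\eta)$. Applying Jensen's inequality to the time average, the seller earns at least
\[
\frac{\eta}{1+\eta}\cdot\frac{b^2}{(1+\eta)q}=(1+\eta)b^2 .
\]
Thus $\varepsilon\ge\eta b^2=\eta^3q^2\rho^{2L}$.

Since $\varepsilon\le\ln N/N$, we have $-2L\ln\rho=(1+o(1))\,16(1+\eta)^3\varepsilon N$, uniformly over the weights. Taking logarithms yields
\[
(1+o(1))\,16(1+\eta)^3\varepsilon N\ \ge\ \ln(1/\varepsilon)-O_\eta(1)\ \ge\ (1-o(1))\ln N .
\]
As $\eta$ was arbitrary, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:linear}(b)}\label{app:upper}

\emph{Step 1: the weights.} For large $N$, set
\[
\ell=\ln N,\qquad\eta=\ell^{-1/2},\qquad\gamma=\frac{\ell/2+2\ln\ell}{N},\qquad p=\frac{\gamma}{1-2\eta},\qquad M=\lfloor1/p\rfloor .
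\]
Let $v_j=0$ for $j\le0$, let $v_1=p$, and for $j\ge1$ let
\[
v_{j+1}=(1-p-\eta p)v_j+\frac{\eta p}{M}\sum_{i=0}^{M-1}v_{j-i}.
\]
Induction gives $0\le v_j\le pe^{-\gamma(j-1)}$. Indeed, $e^{\gamma M}\le3$ and $1-p-\eta p+3\eta p=1-\gamma\le e^{-\gamma}$. Summing the recursion gives $\sum_jv_j=1$. Put $\beta=\sum_{j>N}v_j=O(e^{-\gamma N})$. Our weights are $w_j=v_j/(1-\beta)$ for $1\le j\le N$, and $w_j=0$ otherwise.

Define an operator on two-sided sequences by
\[
(Au)_t=u_t+\frac{u_{t+1}-u_t}{p}+\frac\eta M\sum_{i=0}^{M-1}(u_t-u_{t-i}).
\]
Then $(Av)_j=\mathbf 1\{j=0\}$. Let $\kappa_j=(Aw)_j-\mathbf 1\{j=0\}$. Since $A$ preserves sums, $\sum_j\kappa_j=0$.

We have $\kappa_0=\beta/(1-\beta)$, and the other nonzero entries have $N\le j<N+M$. These entries involve only weights with index above $N-M$, each of size $O(pe^{-\gamma N})$. Hence $\kappa_N=O(e^{-\gamma N})$, and $\kappa_j=O(pe^{-\gamma N})$ for $j>N$. It follows that
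\begin{equation}\label{eq:kappa}
\|\kappa\|_1=O(e^{-\gamma N})=O(N^{-1/2}\ell^{-2}).
\end{equation}

\emph{Step 2: the excess of a periodic sequence.} Extending $X_1,\dots,X_T$ periodically in both directions changes only the first $N$ scores. By Lemma~\ref{lem:basic}(a), it suffices to bound $\av{(X-u)g}$ uniformly over periodic binary sequences $X$. Here $u=w*X$, $g_t=G(u_t)$, and $\av{\cdot}$ denotes the average over a period. Write $\Delta u_t=u_{t+1}-u_t$. The identity $Au=X+\kappa*X$ reads
\begin{equation}\label{eq:split}
X_t-u_t=\frac{\Delta u_t}{p}+\frac\eta M\sum_{i=0}^{M-1}(u_t-u_{t-i})-(\kappa*X)_t .
\end{equation}
Let $d(i)=\av{(g_{t+i}-g_t)^2}^{1/2}$ and $D=\frac1M\sum_{i=0}^{M-1}d(i)^2$. Apply Lemma~\ref{lem:basic}(b) with $a=u_t$ and with $b=u_{t+1}$ or $b=u_{t-i}$. The $\Gamma$ terms cancel over a period, so
\[
\av{g\,\Delta u}\le\tfrac12\av{(\Delta u)^2},\qquad \av{g_t(u_t-u_{t-i})}\le-\tfrac12d(i)^2 .
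\]
Because $\kappa$ sums to zero,
\[
|\av{g\,(\kappa*X)}|=\Big|\sum_j\kappa_j\av{X_t(g_{t+j}-g_t)}\Big|\le\|\kappa\|_1\max_{0\le j<N+M}d(j).
\]
The function $d$ is even and subadditive. For $0\le j<M$, average $d(j)\le d(i)+d(|j-i|)$ over $0\le i<M$. Each value of $|j-i|$ occurs at most twice, so $d(j)\le3\sqrt D$. Since $N/M=O(\ell)$, subadditivity gives $d(j)=O(\ell\sqrt D)$ for $0\le j<N+M$.

Multiply \eqref{eq:split} by $g_t$ and average. Maximizing over $D$ and using \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:main}
\av{(X-u)g}\le\frac{\av{(\Delta u)^2}}{2p}-\frac{\eta D}{2}+O\big(\ell\|\kappa\|_1\sqrt D\big)
\le\frac{\av{(\Delta u)^2}}{2p}+O\Big(\frac{1}{N\ell^{3/2}}\Big).
\end{equation}

\emph{Step 3: the quadratic term.} By \eqref{eq:split}, $X-u=\Delta u/p+o(1)$ uniformly. In particular $\Delta u=O(p)$. Since $X$ is binary,
\[
(X-u)^2=u(1-u)+(X-u)(1-2u).
\]
Periodicity gives $\av{(1-2u)\Delta u}=\av{(\Delta u)^2}=O(p^2)$. Hence $\av{(X-u)^2}\le\frac14+o(1)$, and so $\av{(\Delta u)^2}\le(\frac14+o(1))p^2$. By \eqref{eq:main}, the gain is at most $(\frac18+o(1))p=(\frac1{16}+o(1))\ell/N$. \qed

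\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subparagraph{Part (a).}
Let $h=1/(2\sqrt N)$. If $\Bias>h/4$, the claim follows from $\Gain\ge0$. Suppose $\Bias\le h/4$.

The $\chi^2$-divergence of $N$ independent Bernoulli$(\frac12+h)$ variables from $N$ fair coins is $(1+4h^2)^N-1<2$. By Cauchy--Schwarz, as in \citet{chapman}, for $t>N$ we have
\[
\operatorname{Var}_{1/2}(\ah_t)\ge\tfrac12\big(\E_{1/2+h}\ah_t-\E_{1/2}\ah_t\big)^2\ge\frac{h^2}{8}=\frac1{32N}.
\]
Take the regular population with $c_S=1$ and $G(a)=1/(1+a)$. Then $U(x,a)=(x-a)/(1+a)$ and $V^*=0$. Also
\[
U(\tfrac12,a)=\tfrac23(\tfrac12-a)+\frac{2(a-\frac12)^2}{3(1+a)}\ge\tfrac23(\tfrac12-a)+\tfrac13(a-\tfrac12)^2 .
\]
A seller who tosses fair coins therefore gains at least $1/(96N)-\frac23\Bias$.

\subparagraph{Part (b).}
The score uses only the current block and the three before it, so it has memory $N$. We always have $|\ell_k-D_{k-1}|\le|\delta_{k-1}|$. In a trusted block, calmness gives $\pi_k\le|\delta_{k-1}|$, and hence
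\begin{equation}\label{eq:close}
|y_k-D_{k-1}|\le2|\delta_{k-1}|\le2c\,\sigma(D_{k-1}).
\end{equation}
Since $\sigma(a)\le2(1-a)$, this shows that $y_k\in[0,1]$.

\emph{Step 1: the excess in one block.} Fix a regular population and any binary sequence. Take $F$ from Lemma~\ref{lem:basic}(c), and put $r=F(1)$. Let $J_k$ be the mean of $(X_t-\ah_t)F(\ah_t)$ over block $k$. It suffices to show that $\sum_{k\le n}J_k\le2n/M$ for every $n$.

An untrusted block has $J_k=-r(1-D_k)\le0$. Now let block $k$ be trusted. The function $a\mapsto xF(a)-aF(a)$ is nonincreasing and $\ah_t\ge y_k$, so $J_k\le(D_k-y_k)F(y_k)$. The rounds before the switch to $1$ have $\sum(X_t-y_k)\le Mh_k+1$, and later rounds contribute at most zero. Therefore
\[
J_k\le e_kF(y_k)+1/M,\qquad\text{where } e_k=\min\{D_k-y_k,h_k\}.
\]
Let $g(a)=F(\max\{a,s\})$. Then $0\le F(a)-g(a)\le s\mathbf 1\{a<s\}$. If $y_k<s$, then \eqref{eq:close} gives $D_{k-1}+s\le4s$, so $h_k\le s$. As $s^2=1/M$, we conclude that
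\begin{equation}\label{eq:block}
J_k\le e_kg(y_k)+2/M .
\end{equation}

\emph{Step 2: properties of $g$.} The function $g$ is nonincreasing, and
\begin{equation}\label{eq:g}
g(a)\ge r,\qquad ag(a)\le r,\qquad(a+s)g(a)\le2r .
\end{equation}
Moreover, $(a+s)^2g(a)$ is nondecreasing. This is clear on $[0,s]$. On $[s,1]$ it is the product of the nondecreasing functions $(a+s)^2/a$ and $aF(a)$. Thus $|g'|\le2m$ almost everywhere, where $m(a)=g(a)/(a+s)$. For $b\in[0,1]$ with $|b-a|\le(a+s)/2$, it follows that
\begin{equation}\label{eq:near}
\tfrac49g(a)\le g(b)\le4g(a),\qquad m(b)\le8m(a),\qquad|g'(b)|\le16m(a)\ \text{ for almost every } b.
\end{equation}
Define $\Phi(a)=\int_a^1zg(z)\,dz$. By \eqref{eq:g}, $r(1-a)/2\le\Phi(a)\le r(1-a)$.

\emph{Step 3: a potential.} Put $E_k=m(D_k)\delta_k^2$. For a trusted block $k$, let
\[
\Psi_k=\delta_{k-1}g(y_k)-\Phi(D_{k-2})+176E_{k-1}.
\]
We claim that, if blocks $k$ and $k+1$ are both trusted, then
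\begin{equation}\label{eq:potential}
e_kg(y_k)\le\Psi_{k+1}-\Psi_k .
\end{equation}
By the definition of $y_k$,
\[
e_k\le\delta_k-\delta_{k-1}+\tfrac12(D_{k-1}^2-D_{k-2}^2)-\pi_k .
\]
Calmness and \eqref{eq:close} let us apply \eqref{eq:near} around $D_{k-1}$, on an interval containing $y_k$ and $D_{k-2}$. They also let us apply it around $D_k$, on an interval containing $y_{k+1}$ and $D_{k-1}$. This gives
\begin{align*}
\pi_kg(y_k)&\ge240E_{k-1},\\
\tfrac12(D_{k-1}^2-D_{k-2}^2)g(y_k)&=\int_{D_{k-2}}^{D_{k-1}}z\,g(y_k)\,dz\le\Phi(D_{k-2})-\Phi(D_{k-1})+48E_{k-1},\\
|g(y_k)-g(y_{k+1})|&\le32m(D_{k-1})|\delta_{k-1}|+48m(D_k)|\delta_k|,
\end{align*}
where the last line compares both values with $g(D_{k-1})$. Using $2|\delta_k\delta_{k-1}|\le\delta_k^2+\delta_{k-1}^2$ and $m(D_{k-1})\le8m(D_k)$, that line implies
\[
\delta_kg(y_k)\le\delta_kg(y_{k+1})+16E_{k-1}+176E_k .
\]
Since $48+16-240=-176$, these estimates prove \eqref{eq:potential}.

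\emph{Step 4: boundary terms.} For a trusted block $k$, let $d_k=r(1-D_{k-1})$. Calmness, \eqref{eq:g} and \eqref{eq:near} give
\[
|\delta_{k-1}|g(y_k)\le h_kg(y_k)\le8cd_k,\qquad 176E_{k-1}\le352c^2d_k\le cd_k,
\]
and $|\Phi(D_{k-2})-\Phi(D_{k-1})|\le r|\delta_{k-1}|\le2cd_k$. Since $d_k/2\le\Phi(D_{k-1})\le d_k$, we get
\[
\Psi_k+e_kg(y_k)\le-(\tfrac12-19c)d_k\le0,\qquad-\Psi_k\le(1+10c)d_k\le\tfrac32d_k .
\]
Let $i,\dots,j$ be a maximal run of trusted blocks within $\{1,\dots,n\}$. By \eqref{eq:potential},
\[
\sum_{k=i}^je_kg(y_k)\le\Psi_j+e_jg(y_j)-\Psi_i\le\tfrac32d_i .
\]
We have $i\ge4$. Block $i$ is trusted and block $i-1$ is not, so the index $i-3$ is not calm. Hence block $i-2$ is also untrusted, and
\[
J_{i-1}+J_{i-2}=-r(1-D_{i-1})-r(1-D_{i-2})\le-(2-2c)d_i\le-\tfrac32d_i .
\]
Different runs use disjoint pairs of untrusted blocks. Together with \eqref{eq:block}, this gives $\sum_{k\le n}J_k\le2n/M$. Thus $\Gain\le2/M$.

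\emph{Step 5: accuracy.} Let the $X_t$ be independent with mean $\alpha$. Fix $t>N$, lying in block $k\ge5$. If $\alpha\in\{0,1\}$, then $\ah_t=\alpha$. So assume $v=\alpha(1-\alpha)>0$.

Let $\xi$ be the maximum of $|\sum(X_\tau-\alpha)|/M$ over all initial segments of the blocks $k-3,\dots,k$. Doob's maximal inequality gives
\[
\E\xi^2=O(v/M),\qquad\E\xi^4=O(v^2/M^2+v/M^3).
\]
We have $|\ell_k-\alpha|\le3\xi$. Also $\E\ell_k=\alpha$, because $D_{k-1}$ and $D_{k-2}$ have the same law.

Let $Z$ be the event $\xi>c\sigma(\alpha)/12$. Outside $Z$, we have $\sigma(D_j)\ge\sigma(\alpha)/2$ in all four blocks, since $\sigma$ is $2$-Lipschitz. So block $k$ is trusted. By \eqref{eq:close}, $|y_k-\alpha|\le5\xi$, so the partial sums of $X_\tau-y_k$ are at most $6M\xi\le Mh_k$. Thus $\ah_t=y_k$ outside $Z$.

For $\alpha\le\frac12$, the fourth moment gives $\PP(Z)=O((Ms)^{-2}+(Ms)^{-3})=O(1/M)$. For $\alpha>\frac12$, the second moment gives $\PP(Z)=O(1/(M(1-\alpha)))$. In both cases $(1-\alpha)\PP(Z)=O(1/M)$.

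At least one of the following cases holds.
\begin{itemize}
\item Block $k$ is trusted and $\ah_t=y_k$. If $\xi\le\alpha/3$, then $\ell_k\ge0$ and $D_{k-1}\ge2\alpha/3$, so $\ah_t-\ell_k=\pi_k=O(\xi^2/\alpha)$. If $\xi>\alpha/3$, then $|\ah_t-\ell_k|\le8\xi=O(\xi^2/\alpha)$.
\item The event $Z$ occurs and $\ah_t=1$. Then $|\ah_t-\ell_k|\le1-\alpha+3\xi\le1-\alpha+O(\xi^2/v)$, since $\sigma(\alpha)\ge v$.
\end{itemize}
Therefore $\E|\ah_t-\ell_k|\le(1-\alpha)\PP(Z)+O(\E\xi^2/v)=O(1/M)$, which bounds the bias. Finally, $|\ah_t-\ell_k|\le2$, so
\[
\E(\ah_t-\alpha)^2\le4\,\E|\ah_t-\ell_k|+18\,\E\xi^2=O(1/M).
\]
All implied constants are absolute. \qed

\subsection{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

Extend $K$ by zero to $\mathbb R$, and let $\omega_n=\sup_{|h|\le1/n}\|K(\cdot+h)-K\|_1$. Then $\omega_n\to0$. Round $t$ corresponds to the interval $I_t=((t-1)/n,t/n]$. For $x\in[0,1]$, the function $a\mapsto(x-a)G(a)$ is $2$-Lipschitz.

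\subparagraph{Sufficiency.}
Given a binary sequence, let $x=X_t$ on $I_t$ and let $u=K*x$. Then $\ah_t=u((t-1)/n)$, so $|u-\ah_t|\le\omega_n$ on $I_t$.

Fix $p\in(0,1]$ and put $z=px+(1-p)u$. By \eqref{eq:gid}, $u=R*z$. Since $\Gamma$ is concave, $\Gamma(u)\ge R*\Gamma(z)$. Hence, as $S\to\infty$,
\[
\int_0^S\Gamma(u)\ge\int_0^S\Gamma(z)-\int_0^S\!\!\int_\tau^\infty R(\tau')\,d\tau'\,d\tau=\int_0^S\Gamma(z)-o(S).
\]
Lemma~\ref{lem:basic}(b) gives $\Gamma(z)\ge\Gamma(u)+p(x-u)G(u)-p^2/2$. Thus
\[
\int_0^S(x-u)G(u)\le pS/2+o(S),
\]
uniformly over sequences. By Lemma~\ref{lem:basic}(a), $\Gain(K,n)\le p/2+2\omega_n$. Letting $p\to0$ gives $\Gain(K,n)\le2\omega_n$.

\subparagraph{Necessity.}
Suppose $K$ is not geometrically infinitely divisible.

\emph{Step 1: a signed solution.} Let $P$ be the set of $p\in(0,1]$ for which a probability density solves \eqref{eq:gid}. It contains $1$ but is not all of $(0,1]$. So there are $p_0\in P$ and $\lambda\in[2/3,1)$ with $p=\lambda p_0\notin P$. Let $R_0$ be the solution for $p_0$, and define
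\[
R=\frac1\lambda\sum_{k\ge0}\Big(-\frac{1-\lambda}{\lambda}\Big)^kR_0^{*(k+1)} .
\]
The series converges in $L^1$, and $\int R=1$. The Laplace transforms satisfy
\[
\widehat R=\frac{\widehat R_0}{\lambda+(1-\lambda)\widehat R_0}=\frac{\widehat K}{p+(1-p)\widehat K}.
\]
So $R$ solves \eqref{eq:gid} for $p$. Since $p\notin P$, its negative part has mass $m>0$.

\emph{Step 2: a periodic input.} Choose $L$ with $\int_L^\infty|R|<m/2$. Let $f$ be the $L$-periodic function with $f(-\tau)=\mathbf 1\{R(\tau)<0\}$ for $0\le\tau<L$. Then $v=R*f$ is continuous and periodic, and $v(0)<0$.

Put $y=(f-(1-p)v)/p$. By \eqref{eq:gid}, $K*y=v$. Since $f\ge0$,
\[
\av{(v-y)\min\{v,0\}}=\tfrac1p\av{(v-f)\min\{v,0\}}\ge\tfrac1p\av{\min\{v,0\}^2}>0,
\]
where $\av{\cdot}$ is the average over a period.

Apply one increasing affine map to both $y$ and $v$ so that they take values in $[0,1]$. We still have $v=K*y$ and $\av{v-y}=0$. The last inequality becomes $\av{(v-y)\psi(v)}>0$ for a nondecreasing $1$-Lipschitz function $\psi$, and we may take $\psi(0)=0$. For small $\eta\in(0,1)$, the function $\varphi(a)=\eta a+(1-\eta)\psi(a)$ satisfies
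\[
\varphi(0)=0,\qquad\eta\le\varphi'\le1,\qquad\delta:=\av{(v-y)\varphi(v)}>0 .
\]

\emph{Step 3: the population.} Let $b=\eta/2$. Define
\[
G(a)=b\big(1-\tfrac12\varphi(a/b)\big)\ \text{ on }[0,b],\qquad G(a)=bG(b)/a\ \text{ for }a\ge b,
\]
with the remaining mass $1-b$ at $c_B=0$. The density $|G'|$ is at most $1$. A buyer with $c_B=a\in(0,b)$ has $c_S=G(a)/|G'(a)|-a$, and all other buyers have $c_S=0$.

On $(0,b)$ we have $G\in[b/2,b]$ and $|G'|\in[b,\frac12]$. Hence $c_S\in[0,1]$, and the population is regular. By construction, $H(0)=0$ and $H'=(aG)'$ almost everywhere. So $H(a)=aG(a)$, which gives $V^*=0$ and $U(x,a)=(x-a)G(a)$. For $x=by$ and $u=K*x=bv$, we obtain $\av{U(x,u)}=b^2\delta/2$.

\emph{Step 4: binary actions.} Let the seller draw the $X_t$ independently with means $n\int_{I_t}x$. Let $K_n$ equal $nw_j$ on $I_j$. Then
\[
|\E\ah_t-u((t-1)/n)|\le\|K_n-K\|_1+\int_{(t-1)/n}^\infty K,\qquad\operatorname{Var}(\ah_t)\le\max_jw_j .
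\]
The tail integral vanishes as $t\to\infty$. The quantities $\|K_n-K\|_1$, $\max_jw_j$ and $\omega_n$ vanish as $n\to\infty$. Finally, $X_t$ is independent of $\ah_t$, and $U$ is affine in its first argument and Lipschitz in its second. The seller's long-run expected utility therefore tends to $b^2\delta/2>0$ as $n\to\infty$. \qed

\end{document}
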